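# The Exact Dimension-Free Price Error in Smart Charging with Bounded Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how closely a coordinator can approach the equilibrium price of a population of plug-in electric vehicles with $T$ broadcasts, observing only the average responses. The price is affine in the average demand with slope $a$, the costs are quadratic with Hessians at least $qI$, and the unknown constraints are arbitrary compact convex subsets of a known Euclidean ball of radius $r$. We give a control law with price error at most $ar\,\eta_T$, where $\eta_T$ is an explicit function of $T$ and $\ell=a/q$. If there are more than $T$ charging intervals, no deterministic controller guarantees less. Randomization gains nothing in the limit of many intervals. The optimal step sizes decrease for the first $K$ rounds and are then constant. For $T\ge K$ we have $\eta_T=C_\ell(1-1/\sqrt{1+\ell})^T$, where $K\sim\frac\pi4\sqrt\ell$ and $C_\ell\sim e^{\pi/4}\ell^{-1/4}$ as $\ell\to\infty$. The best dimension-free guarantee that holds for all $q>0$ is exactly $ar/(1+\sqrt T)$.

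## 1 Introduction

A fleet of plug-in electric vehicles (PEVs) can be coordinated without collecting the preferences of its users. A control unit announces a price, each vehicle computes its best schedule, and the average schedule is used to revise the price [2, 3]. Dual splitting and Frank–Wolfe methods have been applied in similar settings [4, 5]. Each revision costs one round of communication with the whole fleet.

Grammatico [1] studies this scheme for strongly convex quadratic costs and uniformly bounded convex constraints. Constant (Krasnoselskij) steps give exponential convergence, and vanishing (Mann) steps give convergence without knowledge of the costs. The simulations in [1] combine the two through the rule $\alpha_t=\max\{1/(t+1),\lambda\}$. The proved rate, however, benefits neither from the initial Mann phase nor from the boundedness of the constraints. We ask for the best guarantee that any controller can give under these two assumptions.

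The equilibrium price minimizes a function that is $1$-strongly convex and $(1+\ell)$-smooth. For such functions, the triple momentum method [6] converges with factor $1-\lambda$, where $\lambda=1/\sqrt{1+\ell}$. Exact minimax values are known when the instances are restricted by a condition at the initial point. Taylor and Drori [7, 8] treat a bounded initial distance, and Drori [9] treats function values under weighted initial conditions. Closest to our work, Vernimmen et al. [10] treat a bounded initial gradient. Their method gives the price error $\frac{1+\lambda}{2}(1-\lambda)^T ar$ in our setting.

Bounded charging constraints restrict the response at *every* price. By itself, this gives an error $O(ar/\sqrt T)$ [11]. Running the method of [11] for about $\sqrt\ell$ rounds and then that of [7] improves on [10] by a factor of order $\ell^{1/4}$. The lower bounds of [8, 10] therefore do not hold for the charging problem. To our knowledge, its minimax error has not been determined.

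Our main contribution is to determine this error in closed form, for every $\ell>0$ and every number of rounds smaller than the number of charging intervals. The optimal law has the same two-phase shape as the hybrid rule of [1]. Its step sizes follow a cotangent down to $\lambda$, and from that round on the law is exactly the triple momentum method. The matching populations use general convex constraint sets, as allowed in [1]. We do not claim optimality for box and energy constraints alone.

The upper bound adapts the potential function of [7], adding multipliers for the bound on the responses. The lower bound uses the chain geometry of [8], with parameters chosen to fit the chain in a ball. The main point of the proofs is that a single scalar equation makes both constructions feasible and gives them the same value.

Section 2 states the problem. Section 3 presents the control law and the lower bounds, and Section 4 evaluates them numerically. Sections 5 and 6 conclude and list open questions. All proofs are in the Appendix.

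### Basic Notation

We use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The closed unit ball is $\mathbb B$, and $\operatorname{conv}$ denotes the convex hull. Empty sums are zero. We write $f\sim g$ if $f/g\to1$.

## 2 Semi-decentralized Charging with a Budget of Broadcasts

### 2.1 Problem Statement

There are $N$ agents and $n$ charging intervals. Given a price $\rho\in\mathbb R^n$, agent $i$ selects

$$u^{i\star}(\rho):=\arg\min_{u\in\mathcal U^i}J^i(u,\rho).$$

**Standing Assumption 1** *Bounded convex constraints.* Each $\mathcal U^i$ is a nonempty compact convex subset of $u_c+r\mathbb B$, where $u_c\in\mathbb R^n$ and $r>0$. □

**Standing Assumption 2** *Strongly convex quadratic costs.* Each cost is $J^i(u,\rho)=\frac12u^\top Q^iu+\langle c^i+\rho,u\rangle$, with $Q^i$ symmetric, $Q^i\succeq qI$ and $q>0$. □

The aggregation and pricing mappings are

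$$\mathcal A(\rho):=\frac1N\sum_{i=1}^Nu^{i\star}(\rho),\qquad \mathcal P(u):=a(d+u)+b,$$

where $a>0$ and $b,d\in\mathbb R^n$. The equilibrium price solves $\bar\rho=\mathcal P(\mathcal A(\bar\rho))$. We set

$$\rho_c:=\mathcal P(u_c),\quad D:=ar,\quad \ell:=\frac aq,\quad \lambda:=\frac1{\sqrt{1+\ell}},\quad \varphi:=\arctan\lambda\in\Big(0,\frac\pi4\Big).$$

**Definition 1** *Controllers.* A $T$-round controller, $T\ge1$, knows all the data except $(\mathcal U^i,Q^i,c^i)_{i=1}^N$. For $t=0,\dots,T-1$, it broadcasts $\rho(t)\in\mathbb R^n$ and receives $\mathcal A(\rho(t))$. It then announces a final price $\hat\rho$. Each decision is an arbitrary function of the previous observations. For a randomized controller, each decision is a measurable function of these observations and an independent random seed. □

### 2.2 On the Relation of the Fixed Point with Convex Minimization

We use the centered price $x=\rho-\rho_c$ and the centered response

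$$\mathcal Y(x):=\mathcal P(\mathcal A(\rho_c+x))-\rho_c=a\big(\mathcal A(\rho_c+x)-u_c\big).$$

**Lemma 1** *The mapping $\mathcal Y$ is $\ell$-Lipschitz, takes values in $D\mathbb B$, and equals $-\nabla G$ for a convex function $G$. It has a unique fixed point $\bar x=\bar\rho-\rho_c$, which is the minimizer of $\frac12\|x\|^2+G(x)$. For all $x,x'\in\mathbb R^n$,*

$$\Delta(x,x'):=G(x)-G(x')+\langle\mathcal Y(x'),x-x'\rangle-\frac1{2\ell}\|\mathcal Y(x)-\mathcal Y(x')\|^2\ge0.\tag{1}$$

## 3 Minimax-Optimal Smart Charging Control

**Definition 2** *Hybrid step sizes.* For $t=0,\dots,T-1$, let

$$\theta_t:=\min\{\psi+(t+1)\varphi,\ \pi/4\},\qquad \alpha_t:=\lambda\cot\theta_t\in[\lambda,1),$$

where $\psi\in(0,\pi/4-\varphi)$ solves

$$\sin^2\psi=\sin^2\varphi\sum_{t=0}^{T-1}\cos2\theta_t.\tag{2}$$

We define $\eta_T:=\prod_{t=0}^{T-1}(1-\alpha_t)$. □

The switching round $K$ is the largest integer $k$ with $1\le k<\pi/(4\varphi)$ and

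$$\sin^2(\pi/4-k\varphi)\ge\sin\varphi\,\sin(k\varphi)\,\sin((k-1)\varphi).\tag{3}$$

It depends only on $\ell$, and it exists because $k=1$ satisfies (3).

**Proposition 1** (Closed form) *Let $m:=\min\{T,K\}$.*

*(i) Equation (2) has a unique solution, which is independent of $T$ for $T\ge K$. We have $\theta_t=\psi+(t+1)\varphi$ for $t<m$, and $\alpha_t=\lambda$ for $m\le t<T$.*

*(ii) Explicitly,*

$$\cot\psi=\frac{\sin((m+1)\varphi)+\sqrt{\cot\varphi\cot(m\varphi)}}{\cos((m+1)\varphi)},$$

$$\boxed{\ \eta_T=\frac{\cos((m+1)\varphi)}{\cos^{m+1}\varphi}\cdot\frac{(1-\lambda)^{T-m}}{1+\sqrt{\sin(2m\varphi)/\sin(2\varphi)}}\ }\tag{4}$$

*In particular, $\eta_T=C_\ell(1-\lambda)^T$ for $T\ge K$, where $C_\ell:=\eta_K(1-\lambda)^{-K}$.*

*(iii) As $\ell\to\infty$, we have $K\sim\frac\pi4\sqrt\ell$ and $C_\ell\sim e^{\pi/4}\ell^{-1/4}$. For fixed $T$, $\eta_T\to1/(1+\sqrt T)$. If instead $T/\sqrt\ell\to\zeta\in(0,\infty)$, then*

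$$\ell^{1/4}\eta_T\to\begin{cases}\sqrt{\cot\zeta},&\zeta\le\pi/4,\\ e^{\pi/4-\zeta},&\zeta\ge\pi/4.\end{cases}$$

The remaining coefficients of the control law are

$$W_t:=\prod_{j<t}\frac1{1-\alpha_j},\qquad E_t:=\frac{\cos^{2t}\varphi\,\sin^2\varphi}{\sin^2\psi}\sum_{j=t}^{T-1}\cos2\theta_j,\qquad B_t:=W_t^2-E_t$$

for $0\le t\le T$, together with $w_t:=W_{t+1}-W_t$ and $\nu_t:=E_t-E_{t+1}$ for $t<T$. By (2), $E_t$ is nonincreasing from $E_0=1$ to $E_m=0$. Hence the $\nu_t$ are nonnegative and sum to one, and $0=B_0<B_1<\dots<B_T$.

---

**Algorithm 1** Hybrid control of the decentralized responses

*Initialization:* $z_0=p_0=0$.

*For $t=0,\dots,T-1$:*

- The controller broadcasts $\rho(t)=\rho_c+x_t$, where
$$x_t=\frac{2W_tw_t\,z_t+B_t\,p_t}{2W_tw_t+B_t+2\nu_t}.$$
- It receives the average response and forms $y_t=\mathcal P(\mathcal A(\rho(t)))-\rho_c$.
- It updates
$$z_{t+1}=(1-\alpha_t)z_t+\alpha_ty_t,\qquad p_{t+1}=(1-\lambda^2)x_t+\lambda^2y_t.$$

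*Final price:* $\hat\rho=\rho_c+z_T$.

---

**Theorem 1** (Guarantee of the hybrid law) *For all $n,N,T\ge1$ and every population satisfying Standing Assumptions 1 and 2, Algorithm 1 ensures*

$$\|\hat\rho-\bar\rho\|\le\eta_T\Big(\sum_{t=0}^{m-1}\nu_t\|y_t\|^2\Big)^{1/2}\le D\eta_T.\tag{5}$$

**Theorem 2** (Matching lower bound) *Let $n\ge T+1$ and $N\ge1$. For every deterministic $T$-round controller, there is a population satisfying Standing Assumptions 1 and 2 on which*

$$\|\hat\rho-\bar\rho\|\ge D\eta_T.$$

*Its agents are identical, with $Q^i=qI$ and a simplex as constraint set.*

**Theorem 3** (Randomized controllers) *Fix $a,q,r,T$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ and every $N\ge1$, there is a distribution over populations satisfying Standing Assumptions 1 and 2 such that every randomized $T$-round controller has*

$$\mathbb P\big(\|\hat\rho-\bar\rho\|\ge(1-\varepsilon)D\eta_T\big)\ge1-\varepsilon.$$

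*Remark 1* Algorithm 1 stores two vectors and uses neither $N$ nor $r$. The middle term of (5) is an error certificate that the controller can compute. For $t\ge K$ we have $\alpha_t=\lambda$ and $x_t=(2\lambda z_t+(1-\lambda)p_t)/(1+\lambda)$, which is the triple momentum method in the form of [7, Section 2.2]. The coefficients are independent of $T$ once $T\ge K$, so one run meets (5) at all these horizons. □

*Remark 2* The proof of Theorem 1 uses only Lemma 1. Thus, for $n\ge T+1$, $D\eta_T$ is also the exact deterministic minimax distance to the minimizer of $\frac12\|x\|^2+G(x)$ after $T$ gradient evaluations, over convex functions $G$ that are both $D$-Lipschitz and $\ell$-smooth. □

Model-free laws are considered in [1, Remark 6.4]. When no lower bound $q$ is available, a Mann iteration followed by one rescaling is optimal.

**Corollary 1** (Optimal model-free law) *Let $\rho(0)=\rho_c$ and*

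$$\rho(t+1)=\rho(t)+\frac{\mathcal P(\mathcal A(\rho(t)))-\rho(t)}{t+2+\sqrt T},\qquad \hat\rho=\rho(T)+\frac{\rho(T)-\rho_c}{T+\sqrt T}.$$

*Then $\|\hat\rho-\bar\rho\|\le D/(1+\sqrt T)$ for every $q>0$. If $n\ge T+1$, no deterministic $T$-round controller has a smaller guarantee valid for all $q>0$.*

Here $\hat\rho-\rho_c$ is the sum of the centered responses divided by $T+\sqrt T$. The same shrinkage appears in the minimax estimator of a bounded mean due to Hodges and Lehmann [12].

*Remark 3* The rate in [1, Theorem 6.1] is stated with $a\bar q/q$ in place of $\ell$, where $Q^i\preceq\bar qI$. That quantity need not be a Lipschitz constant of $\mathcal P\circ\mathcal A$: for $Q^i=qI$ and inactive constraints, the slope is $-a/q$. The populations of Theorem 2 have $\bar q=q$, and $\eta_T\to1/(1+\sqrt T)$ as $q\to0$. Hence no exponential error bound can depend on $a$, $r$ and $\bar q/q$ alone. □

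## 4 Illustrative Numerical Values

The table evaluates (3) and (4) and compares them with the guarantee $\frac{1+\lambda}2(1-\lambda)^TD$ from [10]. The last two columns give the number of rounds that guarantees a price error of at most $10^{-2}D$. These are worst-case values, not simulations.

| $1+\ell$ | $K$ | $C_\ell$ | $(1+\lambda)/2$ | Rounds, Algorithm 1 | Rounds, bound of [10] |
|---|---|---|---|---|---|
| $9$ | 1 | 0.667 | 0.667 | 11 | 11 |
| $10^2$ | 6 | 0.471 | 0.550 | 37 | 39 |
| $10^4$ | 71 | 0.192 | 0.505 | 294 | 391 |
| $10^6$ | 763 | 0.0664 | 0.5005 | 1892 | 3912 |

When $K=1$, formula (4) equals the bound of [10]. This covers the parameters in [1, Section 6.4], for which $\ell\approx6.3$ and $1-\lambda\approx0.63$. The initial Mann phase matters when battery degradation costs are small relative to the price slope.

## 5 Conclusion

For strongly convex quadratic costs and convex constraints in a known ball, the smallest price error that $T$ broadcasts can guarantee independently of the number of intervals is $D\eta_T$. A law with decreasing and then constant step sizes attains it. This value is the exact deterministic minimax error as soon as $n\ge T+1$.

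## 6 Outlook: Structured Constraints and Short Horizons

Our lower bounds do not cover $T\ge n$, nor controllers that know the constraints to be of box and energy type. The exact values in these cases are not determined here. It would also be of interest to replace the known ball by a known box, and to find the exact error in the presence of the joint constraints proposed in [1, Section 6.6].

## Appendix

### Proof of Lemma 1

Write $u=u^{i\star}(\rho)$ and $u'=u^{i\star}(\rho')$. Adding their optimality conditions gives $q\|u-u'\|^2\le\langle\rho'-\rho,u-u'\rangle$. Hence $\mathcal Y$ is $\ell$-Lipschitz. Standing Assumption 1 gives $\|\mathcal Y\|\le D$. The function

$$G(x):=\frac aN\sum_{i=1}^N\max_{u\in\mathcal U^i}\big\{\langle x,u_c\rangle-J^i(u,\rho_c+x)\big\}$$

is convex. The maximizers are unique, so Danskin's theorem gives $\nabla G=-\mathcal Y$. The fixed points of $\mathcal Y$ are therefore the stationary points of the strongly convex function $\frac12\|x\|^2+G(x)$, and there is exactly one. Finally, (1) is the standard inequality for convex functions with $\ell$-Lipschitz gradient [13, Theorem 2.1.5]. ■

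### Proof of Proposition 1

(i) Let $g(\psi)$ be the left side of (2) minus the right side. On $[0,\pi/4-\varphi]$, it is continuous and strictly increasing. It is negative at the left endpoint and positive at the right endpoint, so it has a unique zero.

Let $1\le k\le T$ and $k\varphi<\pi/4$. At the point $\pi/4-k\varphi$, the sum in (2) equals

$$\sum_{j=0}^{k-1}\sin(2j\varphi)=\frac{\sin(k\varphi)\sin((k-1)\varphi)}{\sin\varphi}.$$

Thus $g(\pi/4-k\varphi)\ge0$ is equivalent to (3). The left side of (3) decreases with $k$ and the right side increases. Consequently, for $1\le k\le T$, we have $\psi+k\varphi\le\pi/4$ if and only if $k\le K$. This gives the stated values of $\theta_t$ and $\alpha_t$. The terms with $t\ge K$ vanish in (2), so for $T\ge K$ the solution also solves the equation for $T=K$.

(ii) Summing the cosines turns (2) into

$$\sin^2\psi=\sin\varphi\,\sin(m\varphi)\cos(2\psi+(m+1)\varphi).\tag{6}$$

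Put $\xi=\cot\psi$, $C=\cos((m+1)\varphi)$ and $S=\sin((m+1)\varphi)$. Dividing (6) by $\sin^2\psi$ gives $1=\sin\varphi\sin(m\varphi)\,[(\xi^2-1)C-2\xi S]$. Hence

$$(C\xi-S)^2=1+\frac{C}{\sin\varphi\sin(m\varphi)}=\cot\varphi\cot(m\varphi).$$

Since $\psi+(m+1)\varphi\le\pi/4+\varphi<\pi/2$, both $C$ and $C\xi-S=\cos(\psi+(m+1)\varphi)/\sin\psi$ are positive. This proves the formula for $\cot\psi$.

Next, $1-\alpha_t=\sin(\theta_t-\varphi)/(\cos\varphi\sin\theta_t)$. The product defining $W_t$ telescopes to

$$W_t=\cos^t\varphi\,\frac{\sin(\psi+t\varphi)}{\sin\psi},\qquad 0\le t\le m.\tag{7}$$

Substituting the value of $\xi$, we obtain

$$\frac{W_m}{\cos^m\varphi}=\cos(m\varphi)+\xi\sin(m\varphi)=\frac{\cos\varphi}{C}\left(1+\sqrt{\frac{\sin(2m\varphi)}{\sin(2\varphi)}}\right).$$

As $\eta_T=(1-\lambda)^{T-m}/W_m$, formula (4) follows.

(iii) We have $\varphi\sim\lambda\sim\ell^{-1/2}$. For fixed $c\in(0,\pi/4)$, the integer $\lfloor c/\varphi\rfloor$ satisfies (3) once $\varphi$ is small. Hence $K\varphi\to\pi/4$. For fixed $T$, we eventually have $m=T$, and (4) gives the stated limit.

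If $T/\sqrt\ell\to\zeta$, then $m\varphi\to\zeta_0:=\min\{\zeta,\pi/4\}$ and $\cos^{m+1}\varphi\to1$. Thus (4) gives $\ell^{1/4}\eta_T\to e^{\zeta_0-\zeta}\sqrt{\cot\zeta_0}$. Taking $T=K$ and using $(1-\lambda)^{-K}\to e^{\pi/4}$ gives the asymptotics of $C_\ell$. ■

### Proof of Theorem 1

We first record two identities for the coefficients. We have $w_t=\alpha_tW_{t+1}$ and $1+\lambda^2=\cos^{-2}\varphi$. Moreover,

$$E_t-(1+\lambda^2)E_{t+1}=\frac{\cos^{2t}\varphi\sin^2\varphi}{\sin^2\psi}\cos2\theta_t=W_{t+1}^2(\alpha_t^2-\lambda^2).$$

For $t<m$, the last equality follows from (7) and $\alpha_t^2-\lambda^2=\lambda^2\cos2\theta_t/\sin^2\theta_t$. For $t\ge m$, both sides vanish. Rearranging, and then using $B_{t+1}-B_t=2W_tw_t+w_t^2+\nu_t$, we get

$$\nu_t=w_t^2-\lambda^2B_{t+1},\qquad (1-\lambda^2)B_{t+1}=2W_tw_t+B_t+2\nu_t.\tag{8}$$

Let $v_t:=y_t-\bar x$ and $\Lambda_t:=(1-\lambda^2)\Delta(x_t,\bar x)\ge0$, with $\Lambda_{-1}:=0$. Expanding the definition in (1) and using $\mathcal Y(\bar x)=\bar x$ gives

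$$\Delta(x_t,\bar x)+\Delta(\bar x,x_t)=\big\langle v_t,\ \bar x-x_t-v_t/\ell\big\rangle$$

and, for $t\ge1$,

$$\Delta(x_t,\bar x)-\Delta(x_{t-1},\bar x)+\Delta(x_{t-1},x_t)=\big\langle v_t,\ x_{t-1}-x_t+(y_{t-1}-y_t)/\ell\big\rangle.$$

Since $(1-\lambda^2)/\ell=\lambda^2$ and $\Delta\ge0$, these imply

$$\Lambda_t\le\langle v_t,\bar x-p_{t+1}\rangle,\qquad \Lambda_t-\Lambda_{t-1}\le\langle v_t,p_t-p_{t+1}\rangle.$$

We add these inequalities with the weights $B_{t+1}-B_t$ and $B_t$. The second is not needed at $t=0$, because $B_0=0$. The result is

$$B_{t+1}\Lambda_t-B_t\Lambda_{t-1}\le\big\langle v_t,\ B_{t+1}(\bar x-p_{t+1})-B_t(\bar x-p_t)\big\rangle.\tag{9}$$

Now $\bar x-p_{t+1}=(1-\lambda^2)(\bar x-x_t)-\lambda^2v_t$. By the definition of $x_t$ and the second identity in (8), the right side of (9) equals

$$2W_tw_t\langle v_t,\bar x-z_t\rangle+2\nu_t\langle v_t,\bar x\rangle-\lambda^2B_{t+1}\|v_t\|^2.$$

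On the other hand, $W_{t+1}(z_{t+1}-\bar x)=W_t(z_t-\bar x)+w_tv_t$, so

$$W_{t+1}^2\|z_{t+1}-\bar x\|^2-W_t^2\|z_t-\bar x\|^2=2W_tw_t\langle v_t,z_t-\bar x\rangle+w_t^2\|v_t\|^2.$$

Define $V_t:=W_t^2\|z_t-\bar x\|^2+B_t\Lambda_{t-1}$. Adding the last equation to (9) and using the first identity in (8), we find

$$V_{t+1}-V_t\le\nu_t\big(\|v_t\|^2+2\langle v_t,\bar x\rangle\big)=\nu_t\big(\|y_t\|^2-\|\bar x\|^2\big).$$

Since $V_0=\|\bar x\|^2$ and $\sum_t\nu_t=1$, the unknown term $\|\bar x\|^2$ cancels on summation. Therefore

$$W_T^2\|z_T-\bar x\|^2\le V_T\le\sum_{t<m}\nu_t\|y_t\|^2\le D^2.$$

As $W_T=1/\eta_T$, this is (5). ■

### Proof of Theorem 2

We first construct the simplex. Recursion (10) below is the chain condition of [8, Theorem 4], taken with equality. We must show that the step sizes of Definition 2 keep the chain in $D\mathbb B$ and give it the final coordinate $D\eta_T$.

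**Lemma 2** *There are positive numbers $\gamma_t,\delta_t$, $0\le t\le T$, with $\delta_t<\gamma_t$ for $t<T$ and $\delta_T=\gamma_T=D\eta_T$, such that the following holds. For any orthonormal $e_0,\dots,e_T$, the points*

$$s_t:=\sum_{j<t}\delta_je_j+\gamma_te_t$$

*lie in $D\mathbb B$. With $\tau_t:=\gamma_t(\gamma_t-\delta_t)$, they satisfy, for $i\le t<k\le T$,*

$$\langle s_i,s_t-s_k\rangle\le\tau_t,\qquad \langle s_T,s_t-s_k\rangle\ge\lambda^2\tau_t.$$

*Proof.* Within this proof, put $\alpha_T:=1$. Define positive numbers by

$$\gamma_0=D,\qquad\delta_t=\alpha_t\gamma_t,\qquad\gamma_{t+1}\delta_{t+1}=(\gamma_t-\delta_t)(\delta_t-\lambda^2\gamma_t).\tag{10}$$

This is possible because $\lambda\le\alpha_t<1$ for $t<T$.

*Norms.* The inequality $\|s_{t+1}\|\le\|s_t\|$ reads $\gamma_{t+1}^2\le\gamma_t^2-\delta_t^2$. By (10), it is equivalent to

$$\alpha_{t+1}\ge\frac{\alpha_t-\lambda^2}{1+\alpha_t}=\lambda\cot(\theta_t+\varphi).$$

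For $t+1<T$, this holds because $\theta_{t+1}\le\theta_t+\varphi<\pi/2$. For $t+1=T$, it holds because $\alpha_T=1$. Hence $\|s_t\|\le\|s_0\|=D$.

*Inner products.* The quantity $\langle s_i,s_t-s_k\rangle$ is $0$ for $i<t$ and $\tau_t>0$ for $i=t$. Also, $s_T=\sum_{j=0}^T\delta_je_j$, so (10) gives

$$\langle s_T,s_j-s_{j+1}\rangle=\delta_j(\gamma_j-\delta_j)-\gamma_{j+1}\delta_{j+1}=\lambda^2\tau_j>0.$$

Summing over $j=t,\dots,k-1$ proves the second inequality.

*Final coordinate.* By (10),

$$\delta_T^2=D^2\alpha_0\prod_{t<T}(1-\alpha_t)\Big(1-\frac{\lambda^2}{\alpha_t}\Big)=D^2\eta_T^2\,\Gamma,\qquad \Gamma:=\alpha_0\prod_{t<T}\frac{1-\lambda^2/\alpha_t}{1-\alpha_t}.$$

The factors of $\Gamma$ with $t\ge m$ equal one. The others telescope, because $1-\lambda^2/\alpha_t=\cos(\theta_t+\varphi)/(\cos\varphi\cos\theta_t)$. Together with (7), this yields

$$\Gamma=\frac{\tan\varphi\,\cos(\psi+(m+1)\varphi)\,\sin(\psi+m\varphi)}{\sin\psi\,\sin(\psi+\varphi)}.$$

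The product-to-sum formulas and (6) give

$$\begin{aligned}\cos(\psi+(m+1)\varphi)\sin(\psi+m\varphi)&=\sin(m\varphi)\cos(2\psi+(m+1)\varphi)+\sin\psi\cos(\psi+\varphi)\\&=\frac{\sin\psi}{\sin\varphi}\big[\sin\psi+\sin\varphi\cos(\psi+\varphi)\big]\\&=\cot\varphi\,\sin\psi\,\sin(\psi+\varphi).\end{aligned}$$

Hence $\Gamma=1$. ■

*The population.* Let $Y\subseteq D\mathbb B$ be a compact convex set containing $s_T$. Give every agent the data

$$\mathcal U^i=u_c+Y/a,\qquad Q^i=qI,\qquad c^i=-qu_c-\rho_c-\frac{s_T}{1-\lambda^2}.\tag{11}$$

Both standing assumptions hold. Substituting $u=u_c+y/a$ in $J^i$ shows that

$$\mathcal Y(x)=\arg\min_{y\in Y}f_x(y),\qquad f_x(y):=\frac{\lambda^2}2\|y\|^2+\big\langle(1-\lambda^2)x-s_T,\,y\big\rangle.$$

Since $\nabla f_{s_T}(s_T)=0$, the fixed point is $\bar x=s_T$.

*Each round reveals one direction.* Take $Y=Y_T$, where $Y_t:=\operatorname{conv}\{s_0,\dots,s_t\}$. Let $t<T$, and suppose that

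$$x\in\operatorname{span}\{e_0,\dots,e_t\},\qquad\langle x,e_t\rangle\le0.\tag{12}$$

Let $y$ minimize $f_x$ over $Y_t$. For $k>t$, Lemma 2 gives

$$\langle\nabla f_x(y),s_k-s_t\rangle\ge-\lambda^2\tau_t+(1-\lambda^2)(\delta_t-\gamma_t)\langle x,e_t\rangle+\lambda^2\tau_t\ge0.$$

Optimality over $Y_t$ gives $\langle\nabla f_x(y),s_i-y\rangle\ge0$ for $i\le t$. The last display extends this to all vertices, so $y=\mathcal Y(x)$. On $Y_t$, the function $f_x$ depends only on $x$ and $e_0,\dots,e_t$. The same is therefore true of $\mathcal Y(x)$.

*Choice of the directions.* We use a resisting oracle [14] and choose signs to save dimensions, as in [15]. When the controller selects the centered price $x_t$, we choose a unit vector $e_t$, orthogonal to $e_0,\dots,e_{t-1}$, for which (12) holds with $x=x_t$. We answer with the minimizer over $Y_t$. For the final price $\hat x=\hat\rho-\rho_c$, we choose a unit vector $e_T$ orthogonal to the previous ones, with $\langle\hat x,e_T\rangle\le0$. All these choices are possible when $n\ge T+1$.

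Every answer is the true response of the resulting population (11), and

$$\|\hat\rho-\bar\rho\|\ge\langle s_T-\hat x,e_T\rangle\ge\delta_T=D\eta_T.\qquad■$$

### Proof of Theorem 3

We rotate the instance at random, a standard device for randomized lower bounds [16]. Rotation alone is insufficient here, since a very large random price could expose a late vertex. We therefore replace the vertices by small balls of decreasing dimensions, so that such a price selects the earliest unrevealed ball.

*The population.* The zero of the strictly increasing function $g$ depends continuously on $\varphi$, so $\eta_T$ is continuous in $\lambda$. Apply Lemma 2 with parameters $\lambda'\in(\lambda,1)$ and $D'<D$, close enough to $\lambda$ and $D$ that $\delta_T>(1-\varepsilon)D\eta_T$. Choose $\sigma>0$ such that

$$D'^2+\sigma^2\le D^2,\qquad \lambda^2(\tau_t+\sigma^2)\le\lambda'^2\tau_t\quad\text{for all }t<T.\tag{13}$$

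Let $M\ge1$ be an integer and $n\ge T+M+MT(T+1)/2$. Draw a uniformly random orthonormal frame, divided into blocks $0,\dots,T$. Block $t$ consists of $e_t$ and a basis of a subspace $H_t$ of dimension $(T-t)M$. Let $\Pi_t$ be the orthogonal projection onto $H_t$, and redefine

$$Y_t:=\operatorname{conv}\bigcup_{i\le t}\big(s_i+(H_i\cap\sigma\mathbb B)\big).$$

By (13), $Y_T\subseteq D\mathbb B$. We use the population (11) with $Y=Y_T$ and the original $\lambda$.

*Each round reveals one block.* Let $t<T$, and suppose that

$$\langle x,s_k-s_t\rangle+\sigma\|\Pi_tx\|-\sigma\|\Pi_kx\|\ge0\qquad\text{for all }k>t.\tag{14}$$

Let $y$ minimize $f_x$ over $Y_t$. Choose $h'\in H_t\cap\sigma\mathbb B$ with $\langle x,h'\rangle=-\sigma\|\Pi_tx\|$. For $k>t$ and $h\in H_k\cap\sigma\mathbb B$, we have $\langle y,h\rangle=0$ and $\langle y,h'\rangle\le\sigma^2$. Lemma 2, (13) and (14) then give

$$\big\langle\nabla f_x(y),(s_k+h)-(s_t+h')\big\rangle\ge-\lambda^2(\tau_t+\sigma^2)+\lambda'^2\tau_t\ge0.$$

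Since $s_t+h'\in Y_t$, it follows as before that $y=\mathcal Y(x)$.

*Probability estimate.* Consider an auxiliary run in which round $t$ is always answered with the minimizer over $Y_t$. Its price $x_t$ depends only on the seed and on blocks $0,\dots,t-1$. Conditionally on these, the vector of inner products of $x_t$ with the remaining frame vectors has a rotation-invariant law.

Condition (14) involves only these inner products and defines a cone containing the origin. Its conditional probability is therefore at least the probability that it holds for a standard Gaussian vector $x$. For such a vector, $\|\Pi_kx\|/\sqrt M\to\sqrt{T-k}$ in probability as $M\to\infty$, while the law of $\langle x,s_k-s_t\rangle$ does not depend on $M$. By a union bound, (14) holds in all $T$ rounds with probability tending to one, uniformly over controllers and admissible $n$. On this event, the auxiliary and true runs coincide.

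Finally, condition on the seed and on blocks $0,\dots,T-1$. The auxiliary output $\hat x$ is then fixed. The vector $e_T$ is uniform on the unit sphere of the orthogonal complement of these blocks, which has dimension at least $M$. The projection of $s_T$ onto this complement is $\delta_Te_T$, and that of $\hat x$ is a multiple of a fixed unit vector $v$. Hence

$$\|\hat x-s_T\|^2\ge\delta_T^2\big(1-\langle e_T,v\rangle^2\big),\qquad \mathbb E\langle e_T,v\rangle^2\le1/M.$$

Since $\delta_T>(1-\varepsilon)D\eta_T$, Markov's inequality completes the proof for $M$ large enough. ■

### Proof of Corollary 1

Let $x_t=\rho(t)-\rho_c$, $y_t=\mathcal Y(x_t)$ and $v_t=y_t-\bar x$. By induction, $(t+1+\sqrt T)x_t=\sum_{j<t}y_j$. Define

$$R_t:=\sum_{j<t}y_j-(t+\sqrt T)\bar x=(t+1+\sqrt T)(x_t-\bar x)+\bar x.$$

Then $R_{t+1}=R_t+v_t$. Convexity of $G$ gives $\langle v_t,x_t-\bar x\rangle\le0$, so

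$$\|R_{t+1}\|^2-\|R_t\|^2\le2\langle\bar x,v_t\rangle+\|v_t\|^2=\|y_t\|^2-\|\bar x\|^2.$$

Since $\|R_0\|^2=T\|\bar x\|^2$, summation yields $\|R_T\|\le D\sqrt T$. The upper bound follows from $R_T=(T+\sqrt T)(\hat\rho-\bar\rho)$. The lower bound follows from Theorem 2 and Proposition 1(iii) by letting $q\to0$. ■
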